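# Estimation and Inference for the Central Subspace With Weak Directions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Limit theorems for semiparametric estimators of the central subspace usually keep the information matrix fixed and nonsingular. We let its smallest eigenvalue, of order $\lambda^2$, depend on the sample size $n$. The covariates are bounded and have an unknown density that is bounded above and, on a ball, below. The structural dimension $d_0$ is unknown, and the conditional distribution has known Hölder smoothness $s>\max\{1,d_0/2\}$. For $\lambda$ between a large multiple of $\lambda_*=(n^{-2}\log n)^{(s-1)/(4s+d_0)}$ and a small constant, we show that the minimax error for the central subspace has the exact order
$$n^{-1/2}\lambda^{-1}+n^{-1}\lambda^{-2-(d_0+2)/(2s-2)}.$$
Below a small multiple of $\lambda_*$, no estimator is uniformly consistent. One procedure, tuned to the constants of the model class but not to $d_0$ or $\lambda$, attains the rate. Whenever $\lambda/\lambda_*\to\infty$, its error is approximately normal with an estimated covariance, which gives uniformly valid confidence balls of minimax radius. For continuous covariates, this carries the normal approximation of Huang and Chiang (2017) from a fixed distribution to the boundary of estimability.

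**KEYWORDS:** Asymptotic normality; Central subspace; Minimax rate; Sufficient dimension reduction; Uniform inference; Weak identification

## 1. Introduction

Let $Y$ be a univariate response and $X$ a vector of $p\ge2$ covariates. The sufficient dimension reduction (SDR) model (Li 1991; Cook 1998) states that
$$\mathbb P(Y\le y\mid X=x)=F_0(y,B_0^\top x)\tag{1.1}$$
for an unknown function $F_0$ and an unknown $p\times d_0$ matrix $B_0$. The smallest column space for which (1.1) holds is the central subspace (CS) $\mathcal S_0$. Its dimension $d_0$ is the structural dimension, and we write $P_0$ for the projection onto it. The directions in $\mathcal S_0$ need not matter equally, and the one that matters least limits the accuracy of any estimator. We measure its strength by $\lambda$, the smallest $L^2$ norm of a derivative of the conditional distribution along a unit vector of $\mathcal S_0$.

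For inverse regression, the effect of a weak signal is well understood. Lin et al. (2021) and Huang, Tian, and Lin (2023) obtained minimax bounds in which the squared error is inversely proportional to $n$ times the smallest nonzero eigenvalue of $\mathrm{cov}(E[X\mid Y])$; see also Tan, Shi, and Yu (2020). These results assume Gaussian covariates or the linearity condition. They also require every direction to be visible in the inverse mean.

Forward and semiparametric approaches avoid both restrictions. Hristache et al. (2001) obtained the $\sqrt n$-rate for $d_0\le3$, and Dalalyan, Juditsky, and Spokoiny (2008) obtained it up to logarithms for $d_0\le4$. Xia (2007) and Yin and Li (2011) treated the whole conditional distribution, and Ma and Zhu (2013) attained the efficiency bound for a given $d_0$. Huang and Chiang (2017) estimated the dimension, basis, and bandwidth by one cross-validation criterion. Their main result is that $\sqrt n\,\mathrm{vec}(\widehat P-P_0)$ is asymptotically normal although $d_0$ is estimated. It assumes more than $d_0/2+3$ derivatives of both the conditional distribution and the index density. All of these guarantees keep the signal away from zero. In Huang and Chiang (2017), this is done through a fixed gap from lower-dimensional models and a fixed nonsingular information matrix.

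We replace those two conditions by a lower bound on $\lambda$ that tends to zero and is optimal up to a constant. The covariates are continuous and bounded, with a density that is bounded above and, on a ball, below. The density need not be smooth. The conditional distribution has known smoothness $s>\max\{1,d_0/2\}$. Put
$$\lambda_*=\Big(\frac{\log n}{n^2}\Big)^{\frac{s-1}{4s+d_0}},\qquad r_n(\lambda)=\frac1{\lambda\sqrt n}+\frac1{n\lambda^{2+\gamma}},\qquad \gamma=\frac{d_0+2}{2s-2}.\tag{1.2}$$
Our findings are as follows.

1. If $\lambda$ exceeds a large multiple of $\lambda_*$, the CS can be estimated with error $O_p(r_n(\lambda))$ without knowing $d_0$ or $\lambda$. For $\lambda$ up to a small constant, this order is minimax, with no logarithmic gap.
2. If $\lambda/\lambda_*\to\infty$, the error is approximately normal with an estimated covariance, uniformly over the model.
3. If $\lambda$ may be as small as a small multiple of $\lambda_*$, no estimator is uniformly consistent, even when $d_0$ is known.

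The first term of $r_n$ is the order suggested by the usual sandwich formula. The second dominates when $\lambda\ll n^{-(s-1)/(2s+d_0)}$, and there no estimator attains the sandwich order uniformly. Moreover, $r_n(\lambda_*)$ is polynomially small, so the minimax error jumps to a constant when $\lambda$ decreases by a constant factor near $\lambda_*$. We are not aware of an earlier derivation of the second term, or of CS inference in this range.

Several ingredients are borrowed. The integrated squares criterion is that of Huang and Chiang (2017). Multiplying two independently fitted residuals is the double cross-fitting of Newey and Robins (2018). Our refinement combines the partialling out of Robinson (1988), iteration in the spirit of Hristache et al. (2001), and split-sample instruments (Angrist and Krueger 1995). The second term of $r_n$ is analogous to the variance inflation caused by many weak instruments (Chao and Swanson 2005; Mikusheva and Sun 2022). The lower bounds use random signs, as in Ingster and Suslina (2003), and rotated ridge functions, as in Lepski and Serdyukova (2014) and Serdyukova (2026).

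Section 2 describes the estimator, Section 3 states its properties and the lower bounds, and Section 4 discusses limitations. Technical lemmas are in Appendix A and the main proofs in Appendix B.

## 2. Estimation for the SDR Model

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Basis matrices $B$ have orthonormal columns, span $\mathcal S(B)$, and projection $P_B$. The matrix $B_\perp$ completes $B$ to an orthogonal matrix. A cube of side $h$ is a cell of the lattice $h\mathbb Z^d$, and fitted polynomials have degree $\bar s=\lceil s\rceil-1$.

### 2.1. Background

Fix a probability measure $\mu$ on $\mathbb R$ and let $\mathcal H=L^2(\mu)$. Regard $N=\mathbf 1(Y\le\cdot)$ as an element of $\mathcal H$, and set $F(x)=E[N\mid X=x]$ and $\varepsilon=N-F(X)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ on $\mathcal H$ and its finite powers. The matrix of inner products between the components of $a$ and $b$ is written $\langle a,b^\top\rangle$. For $d_0\ge1$, define
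$$M=\int_{\{x\in\mathcal S_0:\,|x|\le1\}}\langle\nabla F(x),\nabla F(x)^\top\rangle\,dx,\qquad \lambda^2=\min_{v\in\mathcal S_0,\,|v|=1}v^\top Mv,\tag{2.1}$$
where $dx$ is Lebesgue measure on $\mathcal S_0$. We measure the error of a basis by $e(B)=[\mathrm{tr}\{(I-P_B)M\}]^{1/2}$. Since $M\succeq\lambda^2P_0$, every $B$ with $d_0$ columns satisfies
$$|P_B-P_0|\le\sqrt2\,e(B)/\lambda.\tag{2.2}$$

Suppose that $\mathcal S_0=\mathcal S(B+B_\perp\Delta)$, and put $U=B^\top X$, $Z=B_\perp^\top X$, and $G(u)=F(Bu)$. Then
$$F(X)=G(U+\Delta^\top Z),\tag{2.3}$$
which is approximately $G(U)+Z^\top\Delta\nabla G(U)$. Thus $\Delta$ is nearly the coefficient of a partially linear model with an unknown regressor. In a weak direction, an estimate of $\nabla G$ can be mostly noise. We therefore use one estimate of $\nabla G$ as an instrument for an independent second estimate.

### 2.2. Double Cross-Validation Estimation

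Let $\bar d$ be the largest integer below $\min\{p,2s\}$. Set $\rho_0=(n^{-1}\log n)^{1/2}$ and, for $1\le d\le\bar d$,
$$h_d=(n^{-2}\log n)^{1/(4s+d)},\qquad\rho_d=h_d^s.$$
Let $\mathcal B_d$ be a set of at most $n^C$ bases whose projections form a $1/n$-net of the projections of rank $d$.

Take two blocks $I_1,I_2$ of $\lfloor n/10\rfloor$ observations. For $B\in\mathcal B_d$, consider the cubes of side $h_d$ that meet $\{|u|\le2\}$. In each cube, split the observations of $I_1$ into two equal halves by their order, dropping one if necessary. On each half, fit $N$ by a least squares polynomial in $B^\top X$, and project the fitted values onto the ball of radius 2 in $\mathcal H$. This gives two functions $\widehat F^{(1)}_B$ and $\widehat F^{(2)}_B$ of $B^\top x$. For $d=0$, there is one cube and the fits are constant. Define
$$\mathrm{CV}(d,B)=\frac1{|I_2|}\sum_{i\in I_2}\mathbf 1(|X_i|\le2)\,\big\langle N_i-\widehat F_B^{(1)}(X_i),\,N_i-\widehat F_B^{(2)}(X_i)\big\rangle .$$
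The pilot estimator $(\widehat d,\widetilde B)$ minimizes $\mathrm{CV}(d,B)+\kappa_1\rho_d^2$ over $0\le d\le\bar d$ and $B\in\mathcal B_d$, where $\kappa_1$ is a tuning constant.

### 2.3. Computational Algorithm

Put $d=\widehat d$ and $\ell=(n^{-1}\log^2n)^{1/d}$. Index by $q$ the cubes of side $\ell$ whose centers $u_q$ lie in the unit ball $\mathbb D\subset\mathbb R^d$.

Given $B$, a block of data, and a bandwidth $h$, fit $N$ by a least squares polynomial in $U$ on the cube of side $h$ containing $u_q$. Its gradient at $u_q$ is the *gradient estimate* $\widehat g_q\in\mathcal H^d$.

An *update* of $B$ uses three new blocks of equal size $m$. The first gives $\widehat g^{(1)}$ with bandwidth $h$, and the second gives $\widehat g^{(2)}$ with bandwidth $h_d$. In the third, regress $Z$ and $N$ on polynomials in $U$ within each cube $q$, and call the residuals $\widetilde Z_i$ and $\widehat\varepsilon_i$. With $S_q=m^{-1}\sum_{i\in q}\widetilde Z_i\widetilde Z_i^\top$, define a linear map on $(p-d)\times d$ matrices and an estimate of $\Delta$ by
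$$\widehat J D=\sum_qS_qD\,\langle\widehat g_q^{(2)},\widehat g_q^{(1)\top}\rangle,\qquad \widehat\Delta=\widehat J^{-1}\Big(\frac1m\sum_q\sum_{i\in q}\widetilde Z_i\langle N_i,\widehat g_q^{(1)\top}\rangle\Big).\tag{2.4}$$
The updated basis spans $\mathcal S(B+B_\perp\widehat\Delta)$.

**Step 1.** Compute $(\widehat d,\widetilde B)$.

**Step 2.** At $B=\widetilde B$, compute two gradient estimates with bandwidth $h_d$ from two new blocks of size $\lfloor n/10\rfloor$. Let $\widehat\lambda^2$ be the positive part of $\min_{|a|=1}\ell^d\sum_q\langle a^\top\widehat g_q^{(1)},a^\top\widehat g_q^{(2)}\rangle$. With a second tuning constant $\kappa_2$, set
$$h=\max\big[h_d,\ \min\{n^{-1/(2s+d)},(\widehat\lambda/\kappa_2)^{1/(s-1)}\}\big].$$

**Step 3.** Let $k=\lceil(\log\log n)^2\rceil$. Starting from $\widetilde B$, update the basis for $j=k,k-1,\ldots,1$ with $m=\lfloor n/(10j^2)\rfloor$. Call the result $\widehat B$, and let $\widehat P=P_{\widehat B}$.

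**Step 4.** Using the quantities of the last update and $\mathcal LD=B_\perp DB^\top+BD^\top B_\perp^\top$, compute
$$\widehat\Sigma=\frac1{m^2}\sum_q\sum_{i\in q}\Big\{\mathrm{vec}\,\mathcal L\widehat J^{-1}\big(\widetilde Z_i\langle\widehat\varepsilon_i,\widehat g_q^{(1)\top}\rangle\big)\Big\}^{\otimes2},\qquad a^{\otimes2}=aa^\top.$$

The blocks are disjoint runs of consecutive observations, of total size at most $(0.4+\pi^2/20)n<n$. If $\widehat d=0$, we stop after Step 1. An update that requires the inverse of a singular matrix is skipped, and any output left undefined is set to zero.

## 3. Asymptotic Properties

### 3.1. Notations and Assumptions

Fix $p\ge2$, $s>1$, and a constant $L\ge3$ large enough for the uniform distribution on $\{|x|\le3\}$ to satisfy A1. Let $\mathcal P$ be the class of distributions satisfying (1.1) and the following conditions.

**A1.** $X$ has a Lebesgue density that is at most $L$, vanishes outside $\{|x|\le L\}$, and is at least $1/L$ on $\{|x|\le3\}$.

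**A2.** On $\{|x|\le L\}$, $F(x)=F(P_0x)$. The partial derivatives of the $\mathcal H$-valued function $F$ of orders $1,\ldots,\bar s$ are bounded by $L$. Those of order $\bar s$ are Hölder continuous with exponent $s-\bar s$ and constant $L$.

**A3.** $1\le d_0<\min\{p,2s\}$.

The response may be continuous, discrete, or mixed. Write $\mathcal P(d,\lambda_0)$ for the subclass with $d_0=d$ and $\lambda\ge\lambda_0$.

For comparison with earlier work, put
$$Z^\circ=B_{0\perp}^\top(X-E[X\mid B_0^\top X]),\qquad g^\circ=\mathbf 1(|B_0^\top X|\le1)B_0^\top\nabla F(X),$$
and define
$$S_0=Z^\circ\langle\varepsilon,g^{\circ\top}\rangle,\qquad V_0D=E[Z^\circ Z^{\circ\top}D\langle g^\circ,g^{\circ\top}\rangle],\qquad\Sigma_0=E(\mathrm{vec}\,\mathcal L_0V_0^{-1}S_0)^{\otimes2},$$
where $\mathcal L_0$ is $\mathcal L$ at $B=B_0$. Here $S_0$ and $V_0$ are the score and information of Huang and Chiang (2017) in orthonormal coordinates. We have inserted a trimming indicator and used $\mu$ in place of the law of $Y$. Under A1, the smallest eigenvalue of $V_0$ is of order $\lambda^2$.

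### 3.2. Consistency and Asymptotic Normality

We take $\kappa_1$, then $\kappa_2$, and then a threshold $\kappa_3$ sufficiently large. They depend only on $(p,s,L)$. The pilot estimator supplies a starting value.

**Proposition 1.** There is a constant $C_1$ such that, for large $n$ and every distribution in $\mathcal P$ with $\lambda\ge\kappa_3\lambda_*$,
$$\mathbb P\{\widehat d=d_0,\ e(\widetilde B)\le C_1\rho_{d_0}\}\ge1-1/n.$$

*Proof.* See Appendix B. □

The updates then reduce the error to $r_n(\lambda)$.

**Theorem 1.** Uniformly over $x>0$ and over the distributions in $\mathcal P$ with $\lambda\ge\kappa_3\lambda_*$,
$$\mathbb P\big\{\widehat d\ne d_0\ \text{ or }\ |\widehat P-P_0|>x\,r_n(\lambda)\big\}\le Cx^{-2}+o(1).$$
The same bound holds with $e(\widehat B)/\lambda$ in place of $|\widehat P-P_0|$.

*Proof.* See Appendix B. □

Let $W\sim N(0,I_{p^2})$ be independent of the data. For $0<\alpha<1$, let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $|\widehat\Sigma^{1/2}W|$ given the data.

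**Theorem 2.** Consider any sequence of distributions in $\mathcal P$ with $\lambda/\lambda_*\to\infty$, and write $r_n=r_n(\lambda)$.

(a) We have $\widehat\Sigma=O_p(r_n^2)$ and, for every bounded Lipschitz function $\psi$,
$$E\,\psi\Big(\frac{\mathrm{vec}(\widehat P-P_0)}{r_n},\frac{\widehat\Sigma}{r_n^2}\Big)-E\,\psi\Big(\frac{\widehat\Sigma^{1/2}W}{r_n},\frac{\widehat\Sigma}{r_n^2}\Big)\longrightarrow0.$$

(b) For every $\eta>0$, the radius $\widehat c_\alpha+\eta r_n(\widehat\lambda)$, computed with $\widehat d$, is $O_p(r_n)$, and
$$\liminf_{n\to\infty}\mathbb P\{|\widehat P-P_0|\le\widehat c_\alpha+\eta r_n(\widehat\lambda)\}\ge1-\alpha.$$

(c) Suppose also that $\mu$ has finite support and $\mathrm{cov}(N\mid X)\succeq c_0I$ for a fixed $c_0>0$. Then $\mathrm{tr}\,\widehat\Sigma\ge cr_n^2$ with probability tending to one for some $c>0$, and $\mathbb P(|\widehat P-P_0|\le\widehat c_\alpha)\to1-\alpha$.

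*Proof.* See Appendix B. □

Because the sequence is arbitrary, these conclusions are uniform over $\{\lambda\ge t_n\lambda_*\}$ for every $t_n\to\infty$. The condition in (c) holds when the atoms of $\mu$ cut the line into intervals whose conditional probabilities are bounded below.

For a fixed distribution, averaging removes the cost of sample splitting. Let $\bar P$ be the average of the ten versions of $\widehat P$ obtained by shifting the sample cyclically by multiples of $\lfloor n/10\rfloor$.

**Theorem 3.** For each fixed distribution in $\mathcal P$ with $\lambda>0$,
$$\sqrt n\,\mathrm{vec}(\bar P-P_0)\xrightarrow{d}N(0,\Sigma_0).$$

*Proof.* See Appendix B. □

### 3.3. Minimax Lower Bounds

Neither the rate nor the order of the threshold can be improved. The infima below range over all estimators $\check P$, which may use $d$ and $\lambda_0$.

**Theorem 4.** Let $1\le d\le\bar d$, and take $d_0=d$ in (1.2). There is a constant $c>0$, depending on $(p,s,L,\mu)$, with the following properties.

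(a) For large $n$ and all $\lambda_*\le\lambda_0\le c$,
$$\inf_{\check P}\sup_{\mathcal P(d,\lambda_0)}\mathbb P\{|\check P-P_0|\ge c\,r_n(\lambda_0)\}\ge1/4.$$

(b) As $n\to\infty$,
$$\inf_{\check P}\sup_{\mathcal P(d,c\lambda_*)}\mathbb P(|\check P-P_0|\ge1/3)\ge1/2-o(1).$$

*Proof.* See Appendix B. □

**Remark 1.** The least favorable distributions have a known uniform design and only one weak direction. Hence an unknown, nonsmooth design does not change the rate under A1–A3. For $s=d_0=2$, the rate is $n^{-1/2}\lambda^{-1}+n^{-1}\lambda^{-4}$. Its two terms meet at $\lambda=n^{-1/6}$, and estimation breaks down at the order $n^{-1/5}(\log n)^{1/10}$.

**Remark 2.** Huang and Chiang (2017) allow some covariates to be discrete, whereas A1 does not. With discrete covariates, a large gradient does not ensure identification. For example, let $X_2\in\{0,1\}$ and let $Y$ equal $\sin\{2\pi(X_1+\theta X_2)\}$ plus independent noise. Then $\theta$ and $\theta+1$ give the same distribution.

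## 4. Concluding Remarks and Discussion

Under A1–A3, the estimation of the CS has three regimes. The error is of order $1/(\lambda\sqrt n)$ when the weakest derivative of $F$ can itself be estimated. It is larger, but still approximately normal, when that derivative can only be detected. Below the detection level, it does not tend to zero.

Several questions remain. The procedure needs $s$, and its tuning constants depend on $L$. The exact constant in the threshold is unknown. We have not addressed semiparametric efficiency, or the optimal bandwidth for estimating $F$ that Huang and Chiang (2017) also obtain. Finally, the updates involve only linear algebra, but the pilot searches a net whose size is exponential in $p$. Our results are theoretical, and we make no claim about finite-sample performance.

## Appendix A. Technical Lemmas

Throughout, $n$ is large. The positive constants $c$ and $C$ depend only on $(p,s,L)$ and on tuning constants already fixed. We use Bernstein's inequality and the Hilbert-space Hoeffding inequality of Pinelis (1994). The latter states that a sum of $m$ independent centered vectors of norm at most one has norm at least $x$ with probability at most $2e^{-x^2/(2m)}$.

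By A1, for every $B$ the density of $U$ is at most $C$, and that of $(U,Z)$ is at least $1/L$ on $\{|u|\le5/2,\ |z|\le1\}$. Consequently, each cube of side $h$ used below has probability of order $h^d$. Given such a cube, the population Gram matrix of $Z$ and the monomials rescaled to the cube has eigenvalues in $[c,C]$.

Let $\|g\|_*^2=E[\mathbf 1(|X|\le2)\|g(X)\|^2]$, with inner product $\langle\cdot,\cdot\rangle_*$. Let $\widehat\sigma^2$ be the average of $\mathbf 1(|X_i|\le2)\|\varepsilon_i\|^2$ over $I_2$.

**Lemma 1.** With probability at least $1-1/n$, the following holds for all $d\le\bar d$ and $B\in\mathcal B_d$. There is a function $\bar F_B$ of $B^\top x$ such that $b_B=\|\bar F_B-F\|_*$ satisfies
$$|\mathrm{CV}(d,B)-\widehat\sigma^2-b_B^2|\le b_B^2/2+C\rho_d^2.$$
Moreover, $b_B\le C\rho_{d_0}$ if $d=d_0$ and $|P_B-P_0|\le1/n$.

*Proof.* There are polynomially many pairs $(d,B)$. It therefore suffices to prove each bound below for one pair with probability $1-n^{-a}$, for an arbitrary fixed $a$.

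Let $K$ be the number of cubes, so that $n/K\ge n^c$. Condition on the cubes into which the observations of $I_1$ fall. With the required probability, each half contains at least $cn/K$ observations. The halves are conditionally independent, and the two halves of a cube have the same law. Hence the two fits have a common conditional mean $\bar F_B$. Put $\xi_j=\widehat F_B^{(j)}-\bar F_B$.

On one cube, a fit is a function of the empirical Gram matrix and the empirical cross-moments with $N$. This function is Lipschitz near their expectations, and the projection makes it bounded everywhere. By Hoeffding's inequality, the supremum of $\|\xi_j\|$ over the cube is sub-Gaussian with parameter $C\sqrt{K/n}$. Summing over the independent cubes gives
$$\|\xi_j\|_*^2\le C(K+\log n)/n,\qquad|\langle g,\xi_j\rangle_*|\le C\|g\|_*\sqrt{n^{-1}\log n}$$
for each $g$ independent of $\xi_j$. Apply this with $g=\bar F_B-F$, and with $g=\xi_2$ and $j=1$. For $D_j=\widehat F_B^{(j)}-F$, we obtain
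$$|\langle D_1,D_2\rangle_*-b_B^2|\le C\sqrt{n^{-1}\log n}\,\big\{b_B+\sqrt{(K+\log n)/n}\big\}.\tag{A.1}$$

Given $I_1$, the difference $\mathrm{CV}-\widehat\sigma^2$ averages the bounded variables
$$\mathbf 1(|X_i|\le2)\{\langle D_1(X_i),D_2(X_i)\rangle-\langle\varepsilon_i,D_1(X_i)+D_2(X_i)\rangle\}.$$
Their mean is $\langle D_1,D_2\rangle_*$, and their variance is at most $C(\|D_1\|_*^2+\|D_2\|_*^2)$. By Bernstein's inequality, the deviation of the average is also bounded by the right side of (A.1). Since $(\sqrt{K\log n}+\log n)/n\le C\rho_d^2$, the first claim follows.

For the second claim, $F(x)$ is within $C\rho_{d_0}$ of a polynomial in $B^\top x$ on each cube. When the empirical Gram matrix is at least $cI$, the least squares fit equals $F+O(\rho_{d_0})$ plus a bounded term that is centered given the covariates. The Gram condition fails, or that term exceeds $1/2$, with probability at most $Ce^{-cn/K}$. Otherwise the projection is inactive. Taking expectations proves the claim. □

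For the rest of this appendix, write $d=d_0$, $h_*=h_d$, $\rho=h_*^s$, and $t=\lambda/\lambda_*$. We assume that $t$ exceeds a large constant and that $B$ is a fixed basis with $d$ columns and $e(B)\le C_1\rho$. Bandwidths satisfy $h_*\le h\le n^{-1/(2s+d)}$.

By (2.2), $\mathcal S_0=\mathcal S(B+B_\perp\Delta)$ with $|\Delta|\le Ch_*/t$. Since $\ell/h_*\le n^{-c}$ and $t\le n$,
$$(\ell+|\Delta|)/h_*\le Ct^{-c}.\tag{A.2}$$
For a matrix $A$ with $d$ columns, put $\|A\|_M^2=\mathrm{tr}(AB^\top MBA^\top)$. The smallest eigenvalue of $B^\top MB$ is of order $\lambda^2$, and $B_\perp^\top M=\Delta B^\top M$. Hence
$$|A|\le C\|A\|_M/\lambda,\qquad e(B)=\|\Delta\|_M,\qquad e(B')\le\|D-\Delta\|_M\tag{A.3}$$
whenever $\mathcal S(B')=\mathcal S(B+B_\perp D)$. The last inequality holds because $B_\perp-BD^\top$ spans $\mathcal S(B')^\perp$ and has Gram matrix at least $I$.

For arrays indexed by $q$, let $\|a\|_\ell^2=\ell^d\sum_q\|a_q\|^2$. Put $g_q=\nabla G(u_q)$, $s_1=\min\{1,s-1\}$, and
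$$\omega_q(A,\tau)=\sup_{|u-u_q|\le\tau}\|A\nabla G(u)-Ag_q\|.$$
The next lemma bounds the oscillation of each directional derivative relative to its own size. This allows strong and weak directions to be treated together.

**Lemma 2.** We have $c\|A\|_M\le\|Ag\|_\ell\le C\|A\|_M$. For $\tau\le Ch$,
$$\|\omega(A,\tau)\|_\ell\le C\Big(\frac{\tau+|\Delta|}{h}\Big)^{s_1}\big(\|A\|_M+|A|h^{s-1}\big).$$

*Proof.* Choose $B_0$ with $|B_0-B|\le C|\Delta|$, and let $\Gamma(u)=AB^\top\nabla F(B_0u)$. Then $\int_{\mathbb D}\|\Gamma\|^2=\|A\|_M^2$. Also $A\nabla G(u)=\Gamma(B_0^\top Bu)$, where $|B_0^\top Bu-u|\le C|\Delta|$. Put
$$a_q=\Big(h^{-d}\int_{\mathbb D\cap\{|u-u_q|\le h\}}\|\Gamma\|^2\Big)^{1/2}+|A|h^{s-1}.$$
Each point lies in at most $C(h/\ell)^d$ of these domains, so $\|a\|_\ell\le C(\|A\|_M+|A|h^{s-1})$.

Let $T_q$ be the Taylor polynomial of $\Gamma$ at $u_q$ of degree $\bar s-1$. Its error is at most $C|A||u-u_q|^{s-1}$. Each domain above contains a ball of radius $h/2$. Equivalence of norms on polynomials therefore gives $\|T_q\|+h\|\nabla T_q\|\le Ca_q$ for $|u-u_q|\le Ch$. In that region,
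$$\|\Gamma(u)\|\le Ca_q,\qquad\|\Gamma(u)-\Gamma(u_q)\|\le C(|u-u_q|/h)^{s_1}a_q.$$
This proves the oscillation bound.

Now take $h=h_*$, for which $|A|h_*^{s-1}\le C\|A\|_M$. The upper bound on $\|Ag\|_\ell$ follows. Every point of $\mathbb D$ is within $C\ell$ of some $u_q$, so (A.2) also gives
$$\|A\|_M\le C\|Ag\|_\ell+Ct^{-c}\|A\|_M.$$
For large $t$, this is the lower bound. □

**Lemma 3.** Let a block have size $m\ge n/(20k^2)$. With probability at least $1-1/n$, its covariates have the following properties. Each cube $q$ contains of order $m\ell^d$ observations, $|\widetilde Z_i|\le C$, and $c\ell^dI\preceq S_q\preceq C\ell^dI$. Further, the gradient estimate with bandwidth $h$ is $\widehat g=g+\beta+\xi$, where $\beta$ depends only on the covariates and $\xi$ is linear in the errors. Given the covariates, for every fixed array $a$,
$$\|\beta\|_\ell\le Ch^{s-1},\qquad E\|\xi\|_\ell^2\le\frac C{mh^{d+2}},\qquad E\Big(\ell^d\sum_q\langle a_q,\xi_q\rangle\Big)^2\le\frac{C\|a\|_\ell^2}{mh^2}.$$

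*Proof.* There are at most $Cn$ relevant cubes of sides $\ell$ and $h$, each with expected count at least $(\log n)^{3/2}$. Bernstein's inequality and a union bound show that all counts have their expected order and that all normalized Gram matrices have eigenvalues in $[c,C]$. The matrix $S_q$ is a Schur complement of such a matrix, multiplied by the fraction of observations in $q$. The first assertions follow.

On this event, $\widehat g_q=\sum_il_{qi}N_i$. The sum runs over the at most $Cmh^d$ observations in the cube of side $h$ containing $u_q$. The weights satisfy $|l_{qi}|\le C/(mh^{d+1})$ and reproduce gradients of polynomials. With $\xi_q=\sum_il_{qi}\varepsilon_i$, the bound on $E\|\xi\|_\ell^2$ is immediate. Summing over cubes $Q$ of side $h$ and using the Cauchy–Schwarz inequality, the last expectation in the lemma is at most
$$\frac C{mh^{d+2}}\sum_Q\Big(\ell^d\sum_{u_q\in Q}\|a_q\|\Big)^2\le\frac{C\|a\|_\ell^2}{mh^2}.$$

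Finally, (2.3) and Taylor's theorem give
$$\|\beta_q\|\le Ch^{s-1}+Ch^{-1}\{\|\Delta g_q\|+\omega_q(\Delta,Ch)\}.$$
Apply Lemma 2, using $\|\Delta\|_M\le C_1h^s$ and $|\Delta|\le Ch$. □

Put $\nu=1+(n\lambda^2h^{d+2})^{-1/2}$ and $\chi=(\lambda h_*\sqrt n)^{-1}$. The identities $\lambda h_*=t\rho$ and $nh_*^{2s+d/2}=\sqrt{\log n}$ give
$$\chi\le\nu\chi\le\frac C{t\sqrt{\log n}},\qquad\frac\nu{\sqrt n}\le\frac{C\rho}{\sqrt{\log n}}.\tag{A.4}$$
Let $\Psi=m^{-1}\sum_q\sum_{i\in q}\widetilde Z_i\langle\varepsilon_i,\widehat g_q^{(1)\top}\rangle$.

**Lemma 4.** Suppose that $h^{s-1}/\lambda$ is below a sufficiently small constant and that $w=n/m\le20k^2$. Outside an event of probability $Cw^2/\log n$, an update satisfies
$$\mathrm{tr}(D^\top\widehat JD)\ge c\|D\|_M^2,\qquad|\mathrm{tr}(A^\top\widehat JD)|\le C\|A\|_M\|D\|_M\tag{A.5}$$
for all $A$ and $D$, and
$$\|\widehat\Delta-\Delta-\widehat J^{-1}\Psi\|_M\le Ct^{-c}e(B)+C\ell^s.\tag{A.6}$$
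Let $\zeta$ equal $\|\widehat J^{-1}\Psi\|_M$ outside that event and zero on it. Then $E\zeta^2\le Cw^2\nu^2/n$.

In addition, Step 2 carried out at $B$ gives $c\lambda\le\widehat\lambda\le C\lambda$ with probability at least $1-C/\log n$.

*Proof.* Condition on covariates for which Lemma 3 holds in all three blocks. Define $[a,b]=\sum_q\langle a_q,S_qb_q\rangle$, an inner product whose norm is equivalent to $\|\cdot\|_\ell$. Then $\mathrm{tr}(A^\top\widehat JD)=[A\widehat g^{(1)},D\widehat g^{(2)}]$.

Let $\|A\|_M=\|D\|_M=1$, and let the array $a$ depend only on the covariates. Lemmas 2 and 3, (A.3), and the independence of the blocks give
$$\begin{gathered}E\|A\widehat g^{(1)}\|_\ell^2\le Cw\nu^2,\qquad E[A\xi^{(1)},a]^2\le Cw\chi^2\|a\|_\ell^2,\\ E[A\widehat g^{(1)},D\xi^{(2)}]^2\le Cw^2\nu^2\chi^2.\end{gathered}\tag{A.7}$$
Apply Chebyshev's inequality and (A.4), with $A$ and $D$ running over a $\|\cdot\|_M$-orthonormal basis. Outside an event of probability $Cw^2/\log n$, we obtain for all $A$ and $D$
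$$|[A\xi^{(1)},a]|\le\frac Ct\|A\|_M\|a\|_\ell,\qquad|[A\widehat g^{(1)},D\xi^{(2)}]|\le\frac Ct\|A\|_M\|D\|_M.\tag{A.8}$$
Here $a$ may range over any space of bounded dimension determined by the covariates. We take the span of all $Dg$, all $D\beta^{(2)}$, and the array $R$ defined below.

Since $\|D\beta^{(2)}\|_\ell\le C\|D\|_M/t$, it follows that
$$\mathrm{tr}(A^\top\widehat JD)=[Ag,Dg]+O(h^{s-1}/\lambda+1/t)\|A\|_M\|D\|_M.\tag{A.9}$$
Lemma 2 now proves (A.5). The same calculation applies with row vectors $A=D$, with $\ell^d$ in place of $S_q$, and with $h=h_*$. This proves the assertion about $\widehat\lambda$.

For (A.6), note that $\widetilde Z$ is orthogonal to polynomials in $U$ on each cube $q$, so $m^{-1}\sum_{i\in q}\widetilde Z_iZ_i^\top=S_q$. By (2.3),
$$F(X_i)=G(U_i)+\int_0^1Z_i^\top\Delta\nabla G(U_i+\tau\Delta^\top Z_i)\,d\tau.$$
On the cube, $G$ is within $C\ell^s$ of a polynomial. Therefore
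$$\frac1m\sum_{i\in q}\widetilde Z_iF(X_i)=S_q(\Delta g_q+R_q),\qquad\|R_q\|\le C\ell^s+C\omega_q\big(\Delta,C(\ell+|\Delta|)\big).$$
Lemma 2 with bandwidth $h_*$ and (A.2) give $\|R\|_\ell\le C\ell^s+Ct^{-c}e(B)$.

Let $D_R=\widehat\Delta-\Delta-\widehat J^{-1}\Psi$. Substitution in (2.4) yields
$$\mathrm{tr}(A^\top\widehat JD_R)=[A\widehat g^{(1)},R-\Delta\beta^{(2)}]-[A\widehat g^{(1)},\Delta\xi^{(2)}].$$
By (A.8), the right side is at most $C\|A\|_M\{\ell^s+t^{-c}e(B)\}$. Taking $A=D_R$ and using (A.5) proves (A.6).

Finally, for $\|A\|_M=1$,
$$E\{\mathrm{tr}(A^\top\Psi)\}^2\le\frac CmE\|A\widehat g^{(1)}\|_\ell^2\le\frac{Cw^2\nu^2}n.$$
Summing over a basis and using (A.5) gives the bound on $E\zeta^2$. □

## Appendix B. Proofs of the Main Results

We keep the notation $d$, $h_*$, $\rho$, and $t$ of Appendix A.

### Proof of Proposition 1

Work on the event of Lemma 1, and compare the minimizer with a basis in $\mathcal B_{d_0}$ whose projection is within $1/n$ of $P_0$. For large $\kappa_1$,
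$$b_{\widetilde B}^2+\kappa_1\rho_{\widehat d}^2\le3\kappa_1\rho^2.$$
Since $\rho_{j+1}/\rho_j\to\infty$ for each $j$, we get $\widehat d\le d_0$. We also get $b_{\widetilde B}\le C\rho$.

Let $v$ be a unit vector orthogonal to $\mathcal S(\widetilde B)$ with $\delta=|P_0v|>0$. Choose $c_0,\ldots,c_{\bar s}$ such that $\sum_jc_jT(j)=T'(0)$ for all polynomials $T$ of degree at most $\bar s$. In particular, $\sum_jc_j=0$. For $|x|\le3/2$ and $0<\tau\le1/(2\bar s)$, A2 gives
$$\Big\|\partial_vF(x)-\tau^{-1}\sum_jc_jF(x+j\tau v)\Big\|\le C\delta^s\tau^{s-1}.$$
The sum is unchanged when $F$ is replaced by $F-\bar F_{\widetilde B}$, because $\bar F_{\widetilde B}$ is constant along $v$. The ball of radius $3/2$ contains $\{|P_0x|\le1,\ |x-P_0x|\le1\}$. Taking $L^2$ norms over the ball therefore gives
$$(v^\top Mv)^{1/2}\le C(\rho/\tau+\delta^s\tau^{s-1}).$$

With $\tau=\min\{1/(2\bar s),h_*/\delta\}$, the right side is at most $C\rho+C\lambda_*\delta$. Since $\lambda\delta\le(v^\top Mv)^{1/2}$, the last term can be absorbed into the left side when $t$ is large. Thus $v^\top Mv\le C\rho^2$, which also holds when $\delta=0$.

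If $\widehat d<d_0$, we could choose $v\in\mathcal S_0$ and obtain $\lambda\le Ch_*\lambda_*$. This is impossible for large $n$, so $\widehat d=d_0$. Summing over an orthonormal basis of $\mathcal S(\widetilde B)^\perp$ bounds $e(\widetilde B)$. □

### Proof of Theorem 1

Work on the events of Proposition 1 and of the last assertion of Lemma 4. The constants in Lemma 4 do not involve $\kappa_2$. We may therefore choose $\kappa_2$ and then $\kappa_3$ so that the bandwidth of Step 2 satisfies the hypothesis of that lemma. This bandwidth is of order $\min\{n^{-1/(2s+d)},\lambda^{1/(s-1)}\}$, so
$$\nu/\sqrt n\asymp\lambda r_n(\lambda).\tag{B.1}$$

Let $e_{k+1}=e(\widetilde B)$, and let $e_j$ be the error after update $j$. Each update uses new data, so Lemma 4 applies conditionally, with $w\le20j^2$, as long as $e_{j+1}\le C_1\rho$. By (A.3) and (A.6), outside an event of probability $Cj^4/\log n$,
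$$e_j\le\vartheta e_{j+1}+C\ell^s+\zeta_j,\qquad E\zeta_j^2\le Cj^4\lambda^2r_n^2(\lambda).$$
Here $\vartheta=Ct^{-c}\le\min\{1/4,t^{-c/2}\}$ once $\kappa_3$ is large.

By (A.4), $\zeta_j\le C_1\rho/2$ outside a further event of probability $Cj^4/\log n$. Also $\ell^s=o(n^{-1/2})$, because $d<2s$. Hence the condition $e_j\le C_1\rho$ persists through all updates, except on an event of total probability $O(k^5/\log n)=o(1)$. Setting the $\zeta_j$ to zero after a failure, we have outside this event
$$e_1\le C_1\vartheta^k\rho+C\ell^s+\sum_{j=1}^k4^{1-j}\zeta_j.$$

From (1.2), $\lambda r_n(\lambda)\ge\rho\,t^{-1-\gamma}/\sqrt{\log n}$. Since $t\ge\kappa_3>1$ and $k/\log\log n\to\infty$, it follows that $\vartheta^{k-1}\rho\le\lambda r_n(\lambda)$ for large $n$. By Minkowski's inequality, the right side of the last display has $L^2$ norm at most $C\lambda r_n(\lambda)$. Markov's inequality and (2.2) complete the proof. The same argument gives $e_2=O_p(\lambda r_n(\lambda))$. □

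### Proof of Theorem 2

All quantities refer to the last update, so $m\asymp n$ and $e(B)=O_p(\lambda r_n)$.

*Part (a).* Since $t\to\infty$ and $\ell^s=o(\lambda r_n)$, (A.3) and (A.6) give $\widehat\Delta-\Delta=\widehat J^{-1}\Psi+o_p(r_n)$. The projection onto $\mathcal S(B+B_\perp D)$ is a smooth function of $D$, with derivative $\mathcal L$ at zero. Both $\Delta$ and $\widehat\Delta$ are $O_p(r_n)=o_p(1)$. Hence
$$\mathrm{vec}(\widehat P-P_0)=\sum_i\phi_i\varepsilon_i+o_p(r_n),\tag{B.2}$$
where, for $i\in q$, the linear map $\phi_i:\mathcal H\to\mathbb R^{p^2}$ is
$$\phi_ia=m^{-1}\mathrm{vec}\,\mathcal L\widehat J^{-1}\big(\widetilde Z_i\langle a,\widehat g_q^{(1)\top}\rangle\big).$$

Let $\mathcal F$ be generated by all data except the responses of the final block. Given $\mathcal F$, the $\phi_i$ are fixed, and the $\varepsilon_i$ are independent, centered, and bounded. By (A.3) and (A.5),
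$$\|\phi_i\|^2\le C(n\lambda)^{-2}\sum_A\|A\widehat g_q^{(1)}\|^2,$$
where $A$ runs over a $\|\cdot\|_M$-orthonormal basis. Now use (A.7), (B.1), and the inequality $\max_q\|a_q\|^2\le\ell^{-d}\|a\|_\ell^2$. They give
$$\sum_i\|\phi_i\|^2=O_p(r_n^2),\qquad\max_i\|\phi_i\|^2=O_p(r_n^2/\log^2n).\tag{B.3}$$
Let $\Sigma_n$ be the conditional covariance of $\sum_i\phi_i\varepsilon_i$. By (B.3) and Lindeberg's theorem, the conditional law of $\sum_i\phi_i\varepsilon_i/r_n$ is within $o_p(1)$ of $N(0,\Sigma_n/r_n^2)$ in the bounded Lipschitz metric.

It remains to estimate $\Sigma_n$. By (B.3) and Chebyshev's inequality, $\sum_i(\phi_i\varepsilon_i)^{\otimes2}=\Sigma_n+o_p(r_n^2)$. On each cube $q$, $F(X_i)$ is within $C(\ell^s+|\Delta|)$ of a polynomial in $U_i$, and the entries of the hat matrix are $O(1/\log^2n)$. Thus $\|\widehat\varepsilon_i\|\le C$ and
$$\max_iE\big(\|\widehat\varepsilon_i-\varepsilon_i\|\mid\mathcal F\big)\le C(\ell^s+|\Delta|+1/\log n)=o_p(1).$$
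Together with (B.3), this gives $\widehat\Sigma=\Sigma_n+o_p(r_n^2)$ and proves (a).

*Part (b).* Every subsequence has a further subsequence along which $\widehat\Sigma/r_n^2$ converges in law to some $\Sigma$. Along it, (a) shows that the pair $(\mathrm{vec}(\widehat P-P_0)/r_n,\widehat\Sigma/r_n^2)$ converges to $(\Sigma^{1/2}W,\Sigma)$, with $W$ independent of $\Sigma$. The $(1-\alpha)$-quantile of $|\Sigma^{1/2}W|$ is continuous in $\Sigma$. Also, $r_n(\widehat\lambda)\asymp r_n$ with probability tending to one. The portmanteau theorem gives (b).

*Part (c).* Constants may now depend on $c_0$. For every $\mathcal F$-measurable $A$, the covariance condition gives
$$\mathrm{var}\{\mathrm{tr}(A^\top\Psi)\mid\mathcal F\}\ge c\|A\widehat g^{(1)}\|_\ell^2/n.$$

The weights in Lemma 3 satisfy $\sum_il_{qi}(U_i-u_q)^\top=I$. By the Cauchy–Schwarz inequality, $\sum_i(a^\top l_{qi})^2\ge c|a|^2/(nh^{d+2})$. Given the covariates, the matrix $nh^{d+2}\ell^d\sum_q\langle\xi_q^{(1)},\xi_q^{(1)\top}\rangle$ therefore has mean at least $cI$. It is a sum of $O(h^{-d})$ independent matrices of $L^2$ norm $O(h^d)$, so its fluctuation is $o_p(1)$.

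Next, (A.8) gives $[A\widehat g^{(1)},Ag]\ge c\|A\|_M^2$, and hence $\|A\widehat g^{(1)}\|_\ell\ge c\|A\|_M$. We also have $\|A\widehat g^{(1)}\|_\ell\ge\|A\xi^{(1)}\|_\ell-C\|A\|_M$. Combining these bounds, with probability tending to one,
$$\|A\widehat g^{(1)}\|_\ell\ge c\{\|A\|_M+|A|(nh^{d+2})^{-1/2}\}\quad\text{for all }A.$$

Choose $D_0$ with $|D_0|=1$ and $\|D_0\|_M\le C\lambda$. Define $A$ by $\mathrm{tr}(A^\top\widehat JD)=\mathrm{tr}(D_0^\top D)$ for all $D$. By (A.5), the choice $D=D_0$ gives $\|A\|_M\ge c/\lambda$, and the choice $D=A$ then gives $|A|\ge c/\lambda^2$. Therefore $\mathrm{tr}(D_0^\top\widehat J^{-1}\Psi)=\mathrm{tr}(A^\top\Psi)$ has conditional variance at least $c\nu^2/(n\lambda^2)\ge cr_n^2$.

Since $|\mathcal LD|=\sqrt2|D|$, the trace bound follows. Every limit $\Sigma$ in part (b) is then nonzero almost surely. Thus $|\Sigma^{1/2}W|$ has a continuous conditional law, and the limiting coverage is $1-\alpha$. □

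### Proof of Theorem 3

With probability tending to one, $h=n^{-1/(2s+d)}$. Lemma 3 then gives $\|\widehat g^{(1)}-g\|_\ell=o_p(1)$. Choose $(B_0,B_{0\perp})$ within $C|\Delta|$ of $(B,B_\perp)$. The function $\mathcal L_0V_0^{-1}S_0$ does not depend on this choice.

Let $z_B(u)=E[Z\mid U=u]$. Rotations act continuously on $L^1(\mathbb R^p)$, and the density of $U$ is bounded below on $\{|u|\le2\}$. Hence $z_B-z_{B_0}\to0$ in $L^2$ on that ball.

Approximate $z_{B_0}$ in $L^2$ by a Lipschitz function. This shows that $z_B(U)-z_{B_0}(B_0^\top X)\to0$ in mean square on $\{|U|\le3/2\}$. It also shows that the cubewise least squares fit, which is a contraction in the empirical norm, reproduces $z_B(U_i)$ up to $o_p(1)$ in that norm. The fit of $Z_i-z_B(U_i)$ has mean square $O_p(1/(n\ell^d))$. Consequently,
$$\frac1m\sum_q\sum_{i\in q}|\widetilde Z_i-Z_i^\circ|^2=o_p(1).$$

The event that $U$ falls in some cube $q$ differs from $\{|B_0^\top X|\le1\}$ by a set of vanishing probability, and $\nabla F$ is uniformly continuous. By (A.9) and the law of large numbers, $\widehat J=V_0+o_p(1)$. A variance calculation given $\mathcal F$ shows that $\Psi=m^{-1}\sum_iS_{0i}+o_p(n^{-1/2})$, where the sum is over the final block. By (B.2),
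$$\widehat P-P_0=\frac1m\sum_i\mathcal L_0V_0^{-1}S_{0i}+o_p(n^{-1/2}).$$
The ten shifted final blocks are disjoint and omit at most nine observations. Averaging and applying the central limit theorem completes the proof. □

### Proof of Theorem 4

*Construction.* Constants may now depend on $\mu$. Let $X$ be uniform on $\{|x|\le3\}$. For $0\le\theta\le\pi/2$, define $B_\theta$ by
$$B_\theta^\top x=(x_1,\ldots,x_{d-1},\,x_d\cos\theta+x_{d+1}\sin\theta)^\top.$$
Then $|P_{B_\theta}-P_{B_{\theta'}}|=\sqrt2\,|\sin(\theta-\theta')|$. Fix a smooth nonzero function $\varphi$, compactly supported in $(0,1)^d$, with integral zero. For signs $\sigma_j=\pm1$, put
$$f_0(x)=a\sum_{i<d}x_i^2,\qquad f_{\theta,\sigma}(x)=ah^s\sum_j\sigma_j\varphi(B_\theta^\top x/h-j),$$
where $j\in\mathbb Z^d$ indexes the cubes of side $h$ contained in $\mathbb D$. Let $Y=f_0(X)+f_{\theta,\sigma}(X)+\epsilon$, with $\epsilon$ standard normal and independent of $X$.

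For a small constant $a$ and all small $h$, A1–A3 hold. Consider a unit vector $v$ in the index coordinates. Since $f_0$ is quadratic and $\int\varphi=0$, integration by parts gives $\int_{\mathbb D}\partial_vf_0\,\partial_vf_{\theta,\sigma}=0$. Also $\int_{\mathbb D}(\partial_vf_{\theta,\sigma})^2\ge ca^2h^{2s-2}$. The regression function is bounded, so $\|\partial_vF\|\ge c|\partial_v(f_0+f_{\theta,\sigma})|$. Hence
$$\lambda\ge cah^{s-1},\tag{B.4}$$
and the CS is $\mathcal S(B_\theta)$.

Let $\mathbb Q_\theta$ be the law of the sample averaged over independent uniform signs. Let $\mathbb Q$ be its law when $f_{\theta,\sigma}$ is omitted.

*Part (a).* Take $h=(C\lambda_0)^{1/(s-1)}$, with $C\ge1$ large enough for (B.4) to give $\lambda\ge\lambda_0$. Then $h\ge h_*$, so $nh^d\ge1$.

Let $Y'\in\mathbb R^n$ have entries $Y_i-f_0(X_i)$. Let $v_j\in\mathbb R^n$ have entries $ah^s\varphi(B_\theta^\top X_i/h-j)$, and write $\dot v_j=\partial_\theta v_j$. For different $j$, these vectors are supported on disjoint sets of observations. Therefore
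$$\frac{d\mathbb Q_\theta}{d\mathbb Q}=\prod_je^{-|v_j|^2/2}\cosh(v_j^\top Y').$$
Given the covariates, the score for $\theta$ is the sum of the independent centered terms
$$\tanh(v_j^\top Y')\,\dot v_j^\top Y'-v_j^\top\dot v_j.$$
Each term is the conditional expectation of $\sigma_j\dot v_j^\top\epsilon$ given the data, so its variance is at most $|\dot v_j|^2$. If $|v_j|\le1$, its variance is also at most
$$E(v_j^\top Y')^2(\dot v_j^\top Y')^2\le C|v_j|^2|\dot v_j|^2.$$

Let $n_j$ be the number of observations in cube $j$. Then $|v_j|^2\le Cn_jh^{2s}$, $|\dot v_j|^2\le Cn_jh^{2s-2}$, and $En_j^2\le C(nh^d)^2$. The Fisher information of $\mathbb Q_\theta$ therefore satisfies
$$I(\theta)\le Cnh^{2s-2}\min\{1,nh^{2s+d}\}\le C/r_n^2(\lambda_0).$$
Differentiating the square root of the density along the path gives
$$\int\big(\sqrt{d\mathbb Q_\delta}-\sqrt{d\mathbb Q_0}\big)^2\le\frac{\delta^2}4\sup_\theta I(\theta).$$
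If $\delta$ is a small multiple of $r_n(\lambda_0)$, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_\delta$ is thus at most $1/2$. Their projections are $\sqrt2\sin\delta$ apart. Under one of the two mixtures, any estimator errs by at least half this distance with probability at least $1/4$. This proves (a).

*Part (b).* Take $h=h_*$, so that $n^2h^{4s+d}=\log n$. Let $\Lambda$ be the average of $d\mathbb Q_\theta/d\mathbb Q$ over $\theta$ uniform on an interval of length $\pi/6$. For independent copies $f$ and $f'$ of $f_{\theta,\sigma}$,
$$E_{\mathbb Q}\Lambda^2=E\big\{E_Xe^{f(X)f'(X)}\big\}^n\le e^{Cnh^{4s}}E\exp(n\sigma^\top H\sigma'),$$
where
$$H_{jj'}=a^2h^{2s}E_X\big[\varphi(B_\theta^\top X/h-j)\,\varphi(B_{\theta'}^\top X/h-j')\big].$$
Here $nh^{4s}\to0$. The absolute row and column sums of $H$ are at most $Ca^2h^{2s+d}=o(1/n)$, and so is its operator norm.

Two slabs of width $h$ at angle $|\theta-\theta'|$ meet in a planar area of at most $Ch^2/|\theta-\theta'|$. Hence
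$$|H_{jj'}|\le Ca^2h^{2s+d}\min\{1,h/|\theta-\theta'|\}.$$
Since $\sum_{j,j'}|H_{jj'}|\le Ca^2h^{2s}$, it follows that
$$n^2|H|^2\le Ca^4\min\{1,h/|\theta-\theta'|\}\log n.$$
The inequality $\cosh x\le e^{x^2/2}$ allows us to replace each sign vector in turn by a standard normal vector. This gives
$$E_{\sigma,\sigma'}\exp(n\sigma^\top H\sigma')\le\det(I-n^2HH^\top)^{-1/2}\le\exp(n^2|H|^2).$$
Splitting according to whether $|\theta-\theta'|\le\sqrt h$, we find for small $a$ that
$$E_{\mathbb Q}\Lambda^2\le(1+o(1))\big\{C\sqrt h\,n^{Ca^4}+\exp(C\sqrt h\log n)\big\}\longrightarrow1.$$

The mixtures over $[0,\pi/6]$ and $[\pi/3,\pi/2]$ therefore both approach $\mathbb Q$ in total variation. By (B.4), both are supported on $\mathcal P(d,c\lambda_*)$. Projections from the two families are at least $1/\sqrt2>2/3$ apart, which proves (b). □
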